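# On the dual trace test with diverging numbers of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trace test of Alothman, Dong and Artemiou [1] decides whether variables can be removed from two groups at the same time. Its weighted chi-square null distribution was derived for fixed dimensions $p$ and $q$. We determine the range of dimensions in which this distribution remains valid. With $L$ denoting the number of weights, the approximation holds whenever $(p+q)\sqrt L=o(n)$, under eighth moments and a nondegeneracy condition, with no model for the dependence between the groups. Neither the growth condition nor the order of the moments can be relaxed. We then introduce a split version of the statistic, which has the same centered null distribution for $p+q=o(n)$. Calibrated by sign changes, it gives an asymptotically exact test for arbitrary $p$ and $q$, provided that the weights stay away from zero and that $o(n)$ variables are retained under the null.

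*Keywords:* Canonical correlation analysis, Dual marginal coordinate hypotheses, High dimension, Trace test, Weighted chi-square approximation

## 1. Introduction

This paper concerns dual model-free variable selection when the two groups of variables $x\in\mathbb R^p$ and $y\in\mathbb R^q$ grow with the sample size $n$. Model-free selection of predictors can be based on the marginal coordinate test [7] or on trace tests [18]. Alothman et al. [1] use canonical correlation analysis (CCA) to treat both groups at once. Their main theorem states that, for fixed $p$ and $q$, a difference of two CCA traces has a weighted chi-square null limit. They leave diverging $p$ and $q$ for future work.

The closest high-dimensional results are model-based. For normal data, Wakaki and Fujikoshi [14] approximate the likelihood ratio statistic for redundancy in both groups, and Oda et al. [12] also treat trace criteria when one group is large. He et al. [8] find the exact range of the chi-square approximation for the likelihood ratio test in the normal linear model. Many restrictions in linear models with non-normal errors are tested in [2, 11], and CCA-based tests of complete independence are studied in [10, 17]. These results do not cover the statistic of [1] when the groups are nonlinearly related and the conditional variances are not constant.

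We show that the approximation of [1] is valid in this generality exactly when $(p+q)\sqrt L=o(n)$, where $L$ is the number of weights. Sufficiency follows from a finite-sample bound, and extends to the test with estimated weights. Necessity is meant in the worst case over distributions, and is proved for every sequence of dimensions with $p+q\le n/4$ in which both groups retain a variable. To pass this boundary we modify the statistic. The resulting test allows both $p$ and $q$ to exceed $n$ by any amount.

Section 2 reviews the CCA-based trace test. Its range of validity is established in Section 3, and the split trace test is developed in Section 4. Section 5 contains some closing remarks. The proofs are collected in the Appendix.

## 2. Review of CCA-based trace test

Let $x$ and $y$ each have mean zero and a nonsingular covariance matrix. Let $\mathcal F\subseteq\{1,\dots,p\}$ and $\mathcal G\subseteq\{1,\dots,q\}$ have $p_1$ and $q_1$ elements. Put
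$$p_2=p-p_1,\qquad q_2=q-q_1,\qquad d=p+q,\qquad L=pq-p_1q_1=p_2q+q_2p_1,$$
and assume $L\ge1$. With $\perp$ denoting independence, the dual marginal coordinate null hypothesis is
$$\mathcal H_0:\quad y\perp x\mid x_{\mathcal F}\quad\text{and}\quad y\perp x\mid y_{\mathcal G}.$$
The *linearity conditions* require that $\mathrm E(x_{\mathcal F^c}|x_{\mathcal F})$ be linear in $x_{\mathcal F}$ and that $\mathrm E(y_{\mathcal G^c}|y_{\mathcal G})$ be linear in $y_{\mathcal G}$.

Given an iid sample of size $n$, let $P_x$ be the projection in $\mathbb R^n$ onto the centered data columns of $x$, and similarly for the other vectors. The statistic of [1] is $n\hat\delta$, where
$$\hat\delta=\mathrm{tr}(P_xP_y)-\mathrm{tr}(P_{x_{\mathcal F}}P_{y_{\mathcal G}}).$$
Thus $\hat\delta$ is the loss in the sum of squared sample canonical correlations when only $x_{\mathcal F}$ and $y_{\mathcal G}$ are kept.

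Let $a$, $b$ and $w$ be the standardized versions of $x_{\mathcal F}$, $y_{\mathcal G}$ and $y$. Let $u$ be the standardized residual from the population linear regression of $x_{\mathcal F^c}$ on $x_{\mathcal F}$, and $v$ that of $y_{\mathcal G^c}$ on $y_{\mathcal G}$. Define
$$r=w-\mathrm E(wa^\top)a,\qquad f=a-\mathrm E(ab^\top)b,\qquad \vartheta=\begin{pmatrix}u\otimes r\\ v\otimes f\end{pmatrix}\in\mathbb R^L,\qquad \Omega=\mathrm E(\vartheta\vartheta^\top).\tag{1}$$
Blocks of dimension zero are omitted throughout. For a positive semidefinite matrix $A$ with eigenvalues $\tau_j$, write
$$Q(A)=\sum_j\tau_j\chi_j^2(1),\qquad Q_0(A)=Q(A)-\mathrm{tr}(A),$$
where the chi-square variables are independent.

Theorem 1 of [1] states that $n\hat\delta$ converges in distribution to $Q(\Omega)$ for a fixed distribution satisfying $\mathcal H_0$ and the linearity conditions. In practice $\Omega$ is replaced by $\hat\Omega=n^{-1}\sum_i\hat\vartheta_i\hat\vartheta_i^\top$, where $\hat\vartheta_i$ is computed from (1) with centered data and sample moments.

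## 3. CCA-based trace test with diverging dimensions

From now on the distribution, the dimensions and the index sets may all depend on $n$. The quantity that governs the approximation is
$$\eta=(p+q)\sqrt L/n .$$
We prove that $\eta\to0$ is sufficient in Section 3.1 and that it is necessary in Section 3.2. The Kolmogorov distance between two laws is denoted by $\mathrm{KD}$.

### 3.1. The weighted chi-square approximation

Fix $K\ge1$ and consider the following conditions.

- **(C1)** $\mathrm E(u\mid x_{\mathcal F},y)=0$ and $\mathrm E(v\mid x,y_{\mathcal G})=0$.
- **(C2)** $\{\mathrm E|t^\top x|^8\}^{1/8}\le K\{\mathrm E|t^\top x|^2\}^{1/2}$ for all $t$, and the same holds for $y$.
- **(C3)** $\mathrm{tr}(\Omega^2)\ge L/K$.

Condition (C1) follows from $\mathcal H_0$ and the linearity conditions, and it is the only consequence of them that we use. Condition (C2) requires neither independent coordinates nor bounded conditional variances, and it does not restrict the covariance matrices. Condition (C3) allows $\Omega$ to be singular. For jointly normal data satisfying (C1), with largest canonical correlation $\varrho$, every eigenvalue of $\Omega$ is at least $1-\varrho^2$.

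Below, $c$ and $C$ are positive constants that depend only on $K$. Let $U_n=n^{-1}\sum_{i\ne j}\vartheta_i^\top\vartheta_j$.

**Proposition 1.** *Suppose (C1) and (C2) hold and $\eta\le c$. Then there is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Ce^{-cn}$ such that*
$$\mathrm E\{|n\hat\delta-\mathrm{tr}(\Omega)-U_n|\,\mathbf 1_{\mathcal E}\}\le C\sqrt{L\eta}.$$

Bounding the errors of the estimated matrices by their norms would leave a remainder of order $L\sqrt{d/n}$, which is negligible only when $dL=o(n)$. Proposition 1 gains a factor $\sqrt L$ in this condition because the first-order errors largely cancel. Expansions of a similar kind are used for least squares coefficients in [5]. Our main result is the following.

**Theorem 1.** *Suppose (C1)–(C3) hold.*

*(i) For all $n$, $p$, $q$, $\mathcal F$ and $\mathcal G$,*
$$\mathrm{KD}\{n\hat\delta,\,Q(\Omega)\}\le C\eta^{1/14}.$$

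*(ii) If $\eta\to0$, then the Kolmogorov distance between the conditional law of $Q(\hat\Omega)$ given the data and the law of $Q(\Omega)$ tends to zero in probability. Hence the test that rejects when $n\hat\delta$ exceeds the $1-\alpha$ quantile of $Q(\hat\Omega)$ has asymptotic size $\alpha$.*

No convergence of the weights is needed. Some typical cases are listed below.

| Dimensions | Meaning of $\eta\to0$ |
|---|---|
| $q$ fixed, only a fixed number of predictors removed | $p=o(n)$ |
| $q$ fixed, a positive fraction of the predictors removed | $p=o(n^{2/3})$ |
| $p\asymp q$, one variable removed | $p=o(n^{2/3})$ |
| $p\asymp q$, a positive fraction of the variables removed | $p=o(n^{1/2})$ |

### 3.2. Sharpness of the conditions

The next result shows that the growth condition and the moment order in Theorem 1 are both best possible.

**Theorem 2.** *The following statements hold with an absolute constant $K$.*

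*(i) Take any sequence of dimensions with $p_1,q_1\ge1$, $d\le n/4$ and $\liminf\eta>0$. For all large $n$ there are distributions satisfying $\mathcal H_0$, the linearity conditions, (C2) and (C3), such that*
$$\liminf\mathrm{KD}\{n\hat\delta,Q(\Omega)\}>0.$$
*If $\eta\to\infty$, then for every $\alpha\in(0,1)$ the statistic $n\hat\delta$ exceeds the $1-\alpha$ quantile of $Q(\Omega)$ with probability tending to one.*

*(ii) Let $4<\nu<8$. There is a sequence of distributions satisfying $\mathcal H_0$, the linearity conditions, (C3), and (C2) with $8$ replaced by $\nu$, such that $\eta\to0$ and $\mathrm{KD}\{n\hat\delta,Q(\Omega)\}\to1$.*

Let $K$ be large enough, $p_1,q_1\ge1$ and $d\le n/4$. Applying part (i) along subsequences and combining it with Theorem 1, we obtain
$$\sup\mathrm{KD}\{n\hat\delta,Q(\Omega)\}\to0\quad\text{if and only if}\quad(p+q)\sqrt L=o(n),$$
where the supremum is over the distributions satisfying (C1)–(C3). This boundary has the same form as the one He et al. [8] obtain for the normal likelihood ratio test. For a single fixed distribution, the limit in [1] needs only fourth moments. Part (ii) shows that eighth moments are needed to cover the whole range $\eta\to0$.

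## 4. Split trace test for arbitrary dimensions

The failure in Theorem 2(i) is a shift in location, which arises because the same observations are used for residualizing, standardizing and testing. We remove this shift in Section 4.1 and give the null distribution of the new statistic in Section 4.2.

### 4.1. Algorithm for the split trace test

The procedure uses the deletion of diagonal terms, as in [6], and sign changes of block-level estimates, as in [3]. Sign changes for high-dimensional quadratic statistics are studied in [15]. Put
$$d_1=p_1+q_1+1,\qquad m=\lceil\sqrt{nd_1}\rceil,\qquad N=\lfloor\{n-\min(\sqrt{nd},\,n/2)\}/m\rfloor .$$

1. *Splitting step.* Form $N$ disjoint blocks of $m$ observations. The other $n_0=n-Nm$ observations form the pilot sample.

2. *Pilot step.* From the pilot sample, estimate four matrices: the residual covariance of $x_{\mathcal F^c}$ on $x_{\mathcal F}$, the covariance of $y$, the residual covariance of $y_{\mathcal G^c}$ on $y_{\mathcal G}$, and the covariance of $x_{\mathcal F}$. Denote their inverses by $A_1,B_1,A_2,B_2$. If an estimate is singular, use any positive definite matrix computed from the pilot sample, such as a ridge inverse.

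3. *Block step.* Within block $j$, regress $x_{\mathcal F^c}$ on $x_{\mathcal F}$ and $y_{\mathcal G^c}$ on $y_{\mathcal G}$ by least squares with an intercept. Call the residuals $\hat\gamma_i$ and $\hat\gamma_i'$. Summing over the block, set $C_{1j}=\sum_i\hat\gamma_iy_i^\top$ and $C_{2j}=\sum_i\hat\gamma_i'x_{\mathcal F,i}^\top$.

4. *Testing step.* Let $\varepsilon_{j0}=1$, and let $\varepsilon_{js}$, $1\le s\le M$, be independent uniform signs. Compute
$$T_s=\frac1{Nm}\sum_{j\ne l}\varepsilon_{js}\varepsilon_{ls}\{\mathrm{tr}(A_1C_{1j}B_1C_{1l}^\top)+\mathrm{tr}(A_2C_{2j}B_2C_{2l}^\top)\}.$$
The test statistic is $T_0$, and the p-value is $\#\{0\le s\le M:T_s\ge T_0\}/(M+1)$.

### 4.2. Null distribution of the split trace statistic

Multiply each of $A_1,B_1,A_2,B_2$ on both sides by the square root of the corresponding population covariance matrix, and mark the result with a tilde. Define
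$$W=\mathrm{diag}(\tilde A_1\otimes\tilde B_1,\ \tilde A_2\otimes\tilde B_2),\qquad\Omega_W=\Omega^{1/2}W\Omega^{1/2}.$$

**Theorem 3.** *Suppose (C1) and (C2) hold, and fix $M\ge1$.*

*(i) If (C3) holds and $p+q=o(n)$, then $T_0=U_n+o_p(\sqrt L)$ and $\mathrm{KD}\{T_0,Q_0(\Omega)\}\to0$.*

*(ii) If all eigenvalues of $\Omega$ are at least $1/K$ and $p_1+q_1=o(n)$, then, conditionally on the pilot sample and uniformly in its value, $\mathrm{KD}\{T_0,Q_0(\Omega_W)\}\to0$. Here $p$ and $q$ are unrestricted.*

*In both cases the p-value converges in distribution to the uniform law on $\{1/(M+1),\dots,1\}$.*

By Proposition 1 and part (i), $T_0=n\hat\delta-\mathrm{tr}(\Omega)+o_p(\sqrt L)$ when $\eta\to0$. In the range of Theorem 1 the two statistics are therefore equivalent under the null, and hence under contiguous alternatives.

## 5. Concluding remarks

We have found the exact range of dimensions for the weighted chi-square approximation of [1], and have given a test that remains valid beyond it. Theorem 2 is a worst-case statement about the population weights. A wider range may be possible for particular distributions or with estimated weights. The exponent $1/14$ is not claimed to be optimal, and finite-sample performance has not been examined numerically. Retained sets of size proportional to $n$, which [2] allows for a scalar linear model, and the consistency of backward selection are not covered here.

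## Appendix

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner product, $|\cdot|_{\rm op}$ for the operator norm, and $\|\cdot\|_j=(\mathrm E|\cdot|^j)^{1/j}$. The symbol $\lesssim$ hides a constant depending only on $K$, and $\preceq$ is the semidefinite order.

Call a random vector $g$ *regular* if $\|t^\top g\|_8\lesssim|t|$ for all $t$. By (C2), the vectors $u,v,r,f$ are regular, and so are
$$\bar a=(1,a^\top)^\top,\qquad\bar x=(1,a^\top,u^\top)^\top,\qquad\bar w=(1,w^\top)^\top .$$
Let $g,h,h'$ be regular, with $h'$ independent of $g$. For a fixed matrix $A$ and a random scalar $\lambda$, the Minkowski and Hölder inequalities give
$$\|Ag\|_8\lesssim|A|,\qquad\|g^\top Ah'\|_8\lesssim|A|,\qquad|\mathrm E(\lambda gh^\top)|_{\rm op}\lesssim\|\lambda\|_2.\tag{A.1}$$
Products of up to four factors of the first two kinds are bounded in $L_2$ by Hölder's inequality, which we use without comment. Independent centered vectors $z_i$ satisfy
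$$\Big\|\sum_{i=1}^nz_i\Big\|_2^2=\sum_i\|z_i\|_2^2,\qquad\Big\|\sum_{i=1}^nz_i\Big\|_4^4\le3n\sum_i\|z_i\|_4^4.\tag{A.2}$$

We use two published results. By Theorem 8 of [4], a nonzero polynomial $R$ of degree at most two in normal variables satisfies $\Pr(|R|\le\lambda\|R\|_2)\le C\lambda^{1/2}$. Hence, for $A\ne0$,
$$\sup_t\Pr\{|Q(A)-t|\le\lambda|A|\}\le C\lambda^{1/2}.\tag{A.3}$$

The second is Theorem 3.1 in the arXiv version of [13]. Let $g_i\in\mathbb R^k$ be iid with $\mathrm E(gg^\top)=I$ and $\mathrm E(t^\top g)^4\le\kappa^2|t|^4$ for all $t$, where $\kappa>1$. Then, with probability at least $1-\beta$, the smallest eigenvalue of $n^{-1}\sum_ig_ig_i^\top$ is at least $1-7\kappa[\{k+2\log(2/\beta)\}/n]^{1/2}$.

Let $\mathcal E(g)$ be the event that $n^{-1}\sum_{i\notin\mathcal I}g_ig_i^\top\succeq I/4$ for every set $\mathcal I$ of at most two indices. If $g$ is regular, $\mathrm E(gg^\top)=I$ and $k\le cn$, a union bound gives
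$$\Pr\{\mathcal E(g)^c\}\le Ce^{-cn}.\tag{A.4}$$
We take $\mathcal E=\mathcal E(\bar x)\cap\mathcal E(\bar w)$, which is contained in $\mathcal E(\bar a)$.

Write $\hat\delta=\hat\delta_1+\hat\delta_2$, where
$$\hat\delta_1=\mathrm{tr}\{(P_x-P_{x_{\mathcal F}})P_y\},\qquad\hat\delta_2=\mathrm{tr}\{(P_y-P_{y_{\mathcal G}})P_{x_{\mathcal F}}\}.$$
These correspond to the two blocks of $\vartheta$. We give the arguments for the first block, using (C1) only through $\mathrm E(u|a,w)=0$. For the second block, replace $(u,a,w,r)$ by $(v,b,a,f)$. The same event $\mathcal E$ serves, because $(b^\top,v^\top)^\top$ is an orthogonal transformation of $w$.

Within the first block we treat two configurations together:
$$(g,h,\xi,e)=(u,r,\bar x,u)\qquad\text{and}\qquad(g,h,\xi,e)=(r,u,\bar w,w).$$
In both, $\mathrm E(gh^\top)=0$ and $\mathrm E(\bar ag^\top)=0$. Let $k$ be the dimension of $g$ and $e$, and $k'$ that of $h$. Put
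$$\ell=kk'=p_2q,\qquad\epsilon=d/n,\qquad\mu=\ell\epsilon+\ell/\sqrt n+\sqrt{\ell\epsilon}.$$
Since $\ell\le L\le d^2$, we have $\mu\le3\sqrt{L\eta}$ when $\eta\le1$. Define
$$G=\frac1n\sum_i\xi_i\xi_i^\top,\qquad\Delta=\frac1n\sum_i\{\xi_ie_i^\top-\mathrm E(\xi e^\top)\},\qquad\Delta^\circ=\frac1n\sum_i(e_ie_i^\top-I).$$
Let $S^{-1}$ be the lower right $k\times k$ block of $G^{-1}$. Then $S$ is the sample residual covariance of $u$ on $a$ in the first configuration, and the sample covariance of $w$ in the second. From
$$G^{-1}-I=-G^{-1}(G-I)=-(G-I)+(G-I)G^{-1}(G-I)$$
we obtain, on $\mathcal E$ and for every matrix $A$ with $k$ rows,
$$|S^{-1}|_{\rm op}\le4,\qquad|(S^{-1}-I)A|\le4|\Delta A|,\qquad S^{-1}-I=-\Delta^\circ+\Delta^\top G^{-1}\Delta.\tag{A.5}$$

Two lemmas prepare the proof of Proposition 1. The first controls the effect of standardization.

**Lemma 1.** *Suppose (C1) and (C2) hold and $d\le n$. Let $Z=n^{-1/2}\sum_ig_ih_i^\top$. Then $\mathrm E|\Delta Z|^2\lesssim\ell\epsilon$ and $\|\langle\Delta^\circ Z,Z\rangle\|_1\lesssim\mu$.*

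**Proof of Lemma 1.** Put $H_i=g_ih_i^\top$ and $D_i=\xi_ie_i^\top-\mathrm E(\xi e^\top)$, so that $\Delta Z=n^{-3/2}\sum_{i,j}D_iH_j$. Terms with $i\ne j$ are orthogonal unless they involve the same unordered pair. Therefore
$$\mathrm E|\Delta Z|^2\lesssim n^{-1}\mathrm E|D_1H_2|^2+n^{-2}\mathrm E|D_1H_1|^2+n^{-1}|\mathrm E(D_1H_1)|^2.$$
By (A.1), $\mathrm E|D_1H_2|^2\lesssim d\ell$ and $\mathrm E|D_1H_1|^2\lesssim dk\ell$. The matrix $\mathrm E(D_1H_1)=\mathrm E\{(e^\top g)\xi h^\top\}$ has $k'$ columns and operator norm $\lesssim k$, so its squared norm is $\lesssim k\ell$. As $k\le d\le n$, the first claim follows.

For the second claim, write
$$\langle\Delta^\circ Z,Z\rangle=n^{-2}\sum_{l,i,j}t_{lij},\qquad t_{lij}=\{(g_i^\top e_l)(e_l^\top g_j)-g_i^\top g_j\}(h_i^\top h_j).$$
A term has conditional mean zero when we integrate over an observation whose index occurs exactly once.

Terms with three distinct indices have $L_2$ norm $\lesssim\sqrt{k\ell}$, and they are orthogonal for different index sets. They contribute $\lesssim\sqrt{k\ell/n}\le\sqrt{\ell\epsilon}$. Terms with three equal indices have $L_1$ norm $\lesssim k\ell$ and contribute $\lesssim\ell\epsilon$.

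The other terms form three sums $\sum_{i\ne j}\phi_{ij}$, where $i$ is the repeated index. Let $\bar\phi_j$ be the conditional mean of $\phi_{ij}$ given observation $j$. We have $\mathrm E(\phi_{ij}\phi_{i'j'})=0$ unless $j'=j$ or $(i',j')=(j,i)$. Hence
$$n^{-2}\Big\|\sum_{i\ne j}\phi_{ij}\Big\|_2\lesssim n^{-1}\|\phi_{12}\|_2+n^{-1/2}\|\bar\phi_2\|_2 .$$
For $\phi_{ij}=t_{jii}$, both norms on the right are $\lesssim\ell$. For $\phi_{ij}=t_{iij}=t_{iji}$, we have $\|\phi_{12}\|_2\lesssim k\sqrt\ell$ and $\bar\phi_2=g_2^\top Ah_2$, where $A=\mathrm E\{(e^\top g)eh^\top\}$. As above, $|A|\lesssim k\sqrt{k'}$, so $\|\bar\phi_2\|_2\le\|A^\top g\|_4\|h\|_4\lesssim\ell$. Each of the three sums thus contributes $\lesssim\ell\epsilon+\ell/\sqrt n$. □

The second lemma controls the effect of residualizing. Let $\hat\Gamma$ be the least squares coefficient of $g$ on $\bar a$, set to zero outside $\mathcal E(\bar a)$. Put $\rho_i=\hat\Gamma^\top\bar a_i$ and $\epsilon_1=(p_1+1)/n\le\epsilon$.

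**Lemma 2.** *Suppose (C1) and (C2) hold.*

*(i) We have $\|\rho_1\|_4\lesssim\sqrt{k\epsilon_1}$. If $g=r$ and $A,B$ are fixed positive semidefinite matrices, then $n^{-1/2}\sum_iA^{1/2}u_i\otimes B^{1/2}\rho_i$ is centered, and its covariance matrix has Frobenius norm $\lesssim\epsilon_1|A||B|$.*

*(ii) We have $\|n^{-1}\sum_i|h_i|^2g_i^\top\rho_i\|_1\lesssim\mu$.*

*(iii) If $g=r$ and $d\le n$, then $\|n^{-1}\sum_{i\ne j}(u_i^\top u_j)(r_i^\top\rho_j)\|_2\lesssim\sqrt{\ell\epsilon}$.*

**Proof of Lemma 2.** For a set $\mathcal I$ of at most two indices, put $\Lambda_{\mathcal I}=n^{-1}\sum_{i\notin\mathcal I}\bar a_ig_i^\top$. Let $\Gamma_{\mathcal I}$ be the least squares coefficient computed without the observations in $\mathcal I$, set to zero unless $n^{-1}\sum_{i\notin\mathcal I}\bar a_i\bar a_i^\top\succeq I/4$. It is independent of the observations in $\mathcal I$, and $\Gamma_{\mathcal I}^\top\Gamma_{\mathcal I}\preceq16\Lambda_{\mathcal I}^\top\Lambda_{\mathcal I}$. By (A.1) and (A.2),
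$$\|\Gamma_{\mathcal I}\|_4\le4\|\Lambda_{\mathcal I}\|_4\lesssim\sqrt{k\epsilon_1},\qquad\mathrm E(\Gamma_{\mathcal I}^\top\Gamma_{\mathcal I})\preceq\frac{16}n\mathrm E(|\bar a|^2gg^\top)\preceq C\epsilon_1I.\tag{A.6}$$
Let $(P_{ij})$ be the hat matrix of $\bar a$. On $\mathcal E(\bar a)$, the normal equations and the eigenvalue bound give
$$\rho_j=\Gamma_{\mathcal I}^\top\bar a_j+\sum_{i\in\mathcal I}P_{ji}(g_i-\Gamma_{\mathcal I}^\top\bar a_i),\qquad P_{jj}^2\le P_{jj}\le4|\bar a_j|^2/n.\tag{A.7}$$

For part (i), take $\Gamma=\Gamma_{\{1\}}$. On $\mathcal E(\bar a)$ we have $\rho_1=(1-P_{11})\Gamma^\top\bar a_1+P_{11}g_1$. Thus, everywhere,
$$\rho_1\rho_1^\top\preceq2\Gamma^\top\bar a_1\bar a_1^\top\Gamma+8n^{-1}|\bar a_1|^2g_1g_1^\top.\tag{A.8}$$
Together with (A.6), this bounds $\|\rho_1\|_4$.

Now let $g=r$. Given all $(a_i,w_i)$, the $\rho_i$ are fixed and the $u_i$ are independent and centered. So the sum in (i) is centered, and its covariance is the second moment matrix of $A^{1/2}u_1\otimes B^{1/2}\rho_1$. The Frobenius norm is monotone on positive semidefinite matrices, and $|\mathrm E(zz^\top)|=\|z^\top z'\|_2$ for an independent copy $z'$ of $z$. With primes denoting independent copies, (A.8) bounds the norm of the covariance by a constant times
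$$\|(u^\top Au')(\bar a^\top\Gamma B\Gamma'^\top\bar a')\|_2+n^{-1}\big\||\bar a||\bar a'|(u^\top Au')(r^\top Br')\big\|_2\lesssim|A|\,\|\Gamma B\Gamma'^\top\|_2+\epsilon_1|A||B|.$$
By (A.6), $\mathrm E|\Gamma B\Gamma'^\top|^2=\mathrm{tr}[\{B\,\mathrm E(\Gamma^\top\Gamma)\}^2]\lesssim\epsilon_1^2|B|^2$. This proves (i).

For part (ii), put
$$\hat V=\frac1n\sum_i|h_i|^2\bar a_ig_i^\top,\qquad V=\mathrm E(\hat V),\qquad\Delta_a=\frac1n\sum_i\bar a_i\bar a_i^\top-I.$$
By (A.1), $|V|\lesssim k'\sqrt k$. On $\mathcal E(\bar a)$ we have $\hat\Gamma=\Lambda_\varnothing-\Delta_a\hat\Gamma$, so the sum in (ii) equals
$$\langle\hat V,\hat\Gamma\rangle=\langle V,\Lambda_\varnothing\rangle+\langle\hat V-V-\Delta_aV,\hat\Gamma\rangle .$$
By (A.2), the first term has $L_2$ norm $\lesssim|V|\sqrt{k/n}\lesssim\ell/\sqrt n$. Also $\|\hat V-V\|_2+\|\Delta_aV\|_2\lesssim k'\sqrt{k\epsilon_1}$ and $\|\hat\Gamma\|_2\lesssim\sqrt{k\epsilon_1}$. The second term therefore has $L_1$ norm $\lesssim\ell\epsilon_1$.

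For part (iii), terms with different unordered pairs are orthogonal given all $(a_i,w_i)$. It suffices to bound $\|(u_1^\top u_2)(r_1^\top\rho_2)\|_2$. Take $\Gamma=\Gamma_{\{1,2\}}$ and $\tilde r_i=r_i-\Gamma^\top\bar a_i$. Let $J=(\sum_{i>2}\bar a_i\bar a_i^\top)^{-1}$, set to zero under the same rule as $\Gamma$. Then $|J|\le4\sqrt{\epsilon_1/n}$.

On $\mathcal E(\bar a)$, the Woodbury identity gives $(P_{ij})_{i,j\le2}=I-(I+F)^{-1}$, where $F=(\bar a_i^\top J\bar a_j)_{i,j\le2}\succeq0$. Hence $|P_{12}|=|F_{12}|/\det(I+F)\le|F_{12}|$. By (A.7),
$$|r_1^\top\rho_2|\le|r_1^\top\Gamma^\top\bar a_2|+2n^{-1/2}|\bar a_2||r_1^\top\tilde r_2|+|\bar a_1^\top J\bar a_2||r_1||\tilde r_1|.$$
Condition on observations $3,\dots,n$, and use (A.1) and $q\le n$. The conditional $L_2$ norm of $(u_1^\top u_2)(r_1^\top\rho_2)$ is
$$\lesssim\sqrt{p_2}\,\{|\Gamma|+\sqrt{\epsilon_1}(\sqrt q+|\Gamma|)\}.$$
Now (A.6) gives (iii). □

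**Proof of Proposition 1.** Since $d/n\le\eta\le c$, the probability bound follows from (A.4). Use subscripts $u$ and $w$ for the two configurations. Let $Z=n^{-1/2}\sum_iu_ir_i^\top$ and $Z_1=n^{-1/2}\sum_iu_i\rho_i^\top$, where $\rho_i$ corresponds to $g=r$. The vectors $w$ and $r$ have the same sample residuals on $\bar a$. Therefore, on $\mathcal E$,
$$n\hat\delta_1=\langle S_u^{-1}(Z-Z_1),\,(Z-Z_1)S_w^{-1}\rangle .$$
Put $E_u=(S_u^{-1}-I)Z$ and $E_w=Z(S_w^{-1}-I)$. Expanding gives
$$n\hat\delta_1=|Z|^2+\langle E_u+E_w,Z\rangle+\langle E_u,E_w\rangle-2\langle Z_1,Z+E_w+E_uS_w^{-1}\rangle+\langle S_u^{-1}Z_1,Z_1S_w^{-1}\rangle .$$
By (A.5), this becomes
$$n\hat\delta_1=|Z|^2-\langle\Delta_u^\circ Z,Z\rangle-\langle\Delta_w^\circ Z^\top,Z^\top\rangle-2\langle Z,Z_1\rangle+R,$$
where $|R|\lesssim|\Delta_uZ|^2+|\Delta_wZ^\top|^2+|Z_1|^2$.

Lemma 1 bounds the four terms that contain $\Delta$ or $\Delta^\circ$. Parts (ii) and (iii) of Lemma 2 give $\|\langle Z,Z_1\rangle\|_1\lesssim\mu$. Part (i) gives $\mathrm E|Z_1|^2=\mathrm E(|u_1|^2|\rho_1|^2)\lesssim\ell\epsilon$. Thus $\|(n\hat\delta_1-|Z|^2)\mathbf 1_{\mathcal E}\|_1\lesssim\sqrt{L\eta}$.

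Adding the second block, we may replace $n\hat\delta$ by
$$\Big|n^{-1/2}\sum_i\vartheta_i\Big|^2=U_n+n^{-1}\sum_i|\vartheta_i|^2 .$$
The last average has mean $\mathrm{tr}(\Omega)$ and standard deviation $\lesssim L/\sqrt n\le\sqrt{L\eta}$. □

The next lemma is an application of Lindeberg's method. The case $M=0$ is known from [9, 16], and the smoothing argument that leads to the exponent $1/14$ is that of [9]. We include a proof because Theorem 3 needs the joint version.

**Lemma 3.** *Let $\theta_1,\dots,\theta_N$ be iid centered vectors with covariance $\Sigma$. Suppose $\sigma=|\Sigma|>0$ and $\|\theta_1^\top\theta_2\|_4\le\kappa\sigma$. With signs as in Section 4.1, put*
$$V_s=(N\sigma)^{-1}\sum_{i\ne j}\varepsilon_{is}\varepsilon_{js}\theta_i^\top\theta_j,\qquad0\le s\le M.$$
*Let $V_0^*,\dots,V_M^*$ be independent copies of $Q_0(\Sigma)/\sigma$. If the first and third partial derivatives of $\varphi\in C^3(\mathbb R^{M+1})$ are bounded by $\varphi_1$ and $\varphi_3$, then*
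$$|\mathrm E\varphi(V)-\mathrm E\varphi(V^*)|\le C_{\kappa,M}(\varphi_1+\varphi_3)N^{-1/2}.$$

**Proof of Lemma 3.** The stacked vector $(\varepsilon_{is}\theta_i)_{0\le s\le M}$ is centered with covariance $I\otimes\Sigma$. Replace these $N$ vectors, one at a time, by normal vectors with the same covariance. Each $V_s$ is affine in the vector being replaced. Expand $\varphi$ to second order about the point where this vector is zero. Only the third-order remainders differ in expectation.

Let $\gamma_i$ be independent $\mathcal N(0,\Sigma)$ vectors. By Jensen's inequality,
$$\mathrm E(\theta_1^\top\gamma_2)^4=3\mathrm E(\theta_1^\top\Sigma\theta_1)^2\le3\kappa^4\sigma^4,$$
and also $\mathrm E(\gamma_1^\top\gamma_2)^4\le9\sigma^4$. Applying (A.2) conditionally on the vector being replaced shows that the linear part of $V_s$ has $L_4$ norm $O(N^{-1/2})$. The $N$ replacements therefore cost $O(\varphi_3N^{-1/2})$.

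After the replacements the $V_s$ are independent, and each $\sigma V_s$ has the form
$$\Big\{\Big|N^{-1/2}\sum_i\gamma_i\Big|^2-\mathrm{tr}(\Sigma)\Big\}-N^{-1}\sum_i\{|\gamma_i|^2-\mathrm{tr}(\Sigma)\}.$$
The first term is distributed as $Q_0(\Sigma)$. The second is centered with variance $2\sigma^2/N$. □

**Proof of Theorem 1.** For part (i) we may assume $\eta\le c$. By (C3) and (A.1),
$$\sqrt{L/K}\le|\Omega|\le\|\vartheta_1^\top\vartheta_2\|_4\lesssim\sqrt L .$$
So Lemma 3 applies to $U_n$ with $M=0$. For $0<\lambda\le1$, approximate the indicator of a half-line from above and below by smooth functions that differ from it on an interval of length $\lambda$, with $\varphi_1\lesssim\lambda^{-1}$ and $\varphi_3\lesssim\lambda^{-3}$. Apply them to $\{n\hat\delta-\mathrm{tr}(\Omega)\}/|\Omega|$. Proposition 1, Lemma 3 and (A.3) give
$$\mathrm{KD}\{n\hat\delta,Q(\Omega)\}\lesssim e^{-cn}+\eta^{1/2}\lambda^{-1}+n^{-1/2}\lambda^{-3}+\lambda^{1/2}.$$
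Since $1/n\le\eta$, the choice $\lambda=\eta^{1/7}$ proves (i).

For part (ii) we show that
$$\mathrm{tr}(\hat\Omega-\Omega)=o_p(\sqrt L),\qquad|\hat\Omega-\Omega|=o_p(\sqrt L).\tag{A.9}$$
Put $\check g_i=S^{-1/2}(g_i-\rho_i)$ in each configuration. An orthogonal transformation common to all $i$ does not change the eigenvalues of $\hat\Omega$, so we may take the first block of $\hat\vartheta_i$ to be $\check u_i\otimes\check r_i$.

Let $t_i=\{|(S^{-1}-I)g_i|+|\rho_i|\}\mathbf 1_{\mathcal E}$. The matrix $\Delta_{(1)}=\Delta-n^{-1}\xi_1e_1^\top$ is independent of the first observation, and $\|\Delta_{(1)}\|_4\lesssim\sqrt{k\epsilon}$ by (A.2). On $\mathcal E$, (A.5) yields
$$|(S^{-1}-I)g_1|\lesssim\min\{|g_1|,\ |\Delta_{(1)}g_1|+|\xi_1|^2|g_1|/n\}\le|\Delta_{(1)}g_1|+|\xi_1||g_1|/\sqrt n .$$
With Lemma 2(i) we get $\|t_1\|_4\lesssim\sqrt{k\epsilon}$. Because $|\lambda^{-1/2}-1|\le|\lambda^{-1}-1|$ for $\lambda>0$, on $\mathcal E$ we have
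$$|\check g_i-g_i|\le2t_i,\qquad|\check g_i|^2-|g_i|^2=g_i^\top(S^{-1}-I)g_i-2g_i^\top\rho_i+O(t_i^2).\tag{A.10}$$

Put $\hat J=n^{-1}\sum_i|h_i|^2g_ig_i^\top$ and $J=\mathrm E(\hat J)$. Then $|J|_{\rm op}\lesssim k'$, $\|\hat J-J\|_2\lesssim\ell/\sqrt n$ and $\|\Delta\|_2\lesssim\sqrt{k\epsilon}$. By (A.5),
$$\langle\hat J,S^{-1}-I\rangle=\langle\hat J-J,S^{-1}-I\rangle-\langle J,\Delta^\circ\rangle+\langle J,\Delta^\top G^{-1}\Delta\rangle .$$
The three terms are $O_p(\ell\epsilon)$, $O_p(\ell/\sqrt n)$ and $O_p(\ell\epsilon)$. Together with (A.10) and Lemma 2(ii), this gives, in both configurations,
$$n^{-1}\sum_i|h_i|^2(|\check g_i|^2-|g_i|^2)=O_p(\mu).$$
Moreover $\|(|\check g_1|^2-|g_1|^2)\mathbf 1_{\mathcal E}\|_2\lesssim k\sqrt\epsilon$. So the average of $(|\check u_i|^2-|u_i|^2)(|\check r_i|^2-|r_i|^2)$ is $O_p(\ell\epsilon)$. Adding these three averages for each block, we find
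$$\mathrm{tr}(\hat\Omega)=n^{-1}\sum_i|\vartheta_i|^2+O_p(\sqrt{L\eta})=\mathrm{tr}(\Omega)+o_p(\sqrt L).$$

Let $\Theta$ and $D$ have rows $n^{-1/2}\vartheta_i^\top$ and $n^{-1/2}(\hat\vartheta_i-\vartheta_i)^\top$. By (A.10), $|D|^2=O_p(L\epsilon)=o_p(\sqrt L)$. By (A.2), $|\Theta^\top\Theta-\Omega|=O_p(L/\sqrt n)=o_p(\sqrt L)$. Hence $|\Theta|_{\rm op}^2\le|\Theta^\top\Theta|=O_p(\sqrt L)$, and
$$|\hat\Omega-\Theta^\top\Theta|\le2|\Theta|_{\rm op}|D|+|D|^2=o_p(\sqrt L).$$
This proves (A.9).

Realize $Q(\hat\Omega)$ and $Q(\Omega)$ as quadratic forms in one standard normal vector independent of the data. Their difference has conditional mean $\mathrm{tr}(\hat\Omega-\Omega)$ and conditional variance $2|\hat\Omega-\Omega|^2$. By (A.9) and (A.3), their distribution functions are uniformly close in probability. The law of $Q(\Omega)$ is continuous, so part (i) shows that the p-value is asymptotically uniform. □

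**Proof of Theorem 2.** For part (i), let $\mathcal F$ and $\mathcal G$ consist of the first $p_1$ and $q_1$ indices. In the construction below, $x$ and $y$ are uncorrelated and have identity covariances. The entries of $\vartheta$ are then the products $X_iY_j$ of their coordinates with $(i,j)\notin\mathcal F\times\mathcal G$, and the problem is symmetric in $x$ and $y$. We may therefore assume $p\ge q$. Since $\eta\le2p^2/n$, we have $p\to\infty$.

Put $k=\lfloor p/2\rfloor$. Let $\omega$ be Bernoulli$(1/2)$, and let $z_i,z_j'$ be standard normal, all independent. Define
$$X_1=2\omega-1,\qquad X_i=\sqrt2(1-\omega)z_i\ \ (2\le i\le k+1),\qquad X_i=z_i\ \ (i>k+1),\qquad Y_j=\sqrt2\,\omega z_j'.$$
The two groups are independent given $\omega$, and each of $X_1$ and $Y_1$ determines $\omega$ almost surely. So $\mathcal H_0$ holds, and both conditional means in the linearity conditions are zero. Condition (C2) follows by conditioning on $\omega$.

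Let $L'$ be the number of pairs $(i,j)\notin\mathcal F\times\mathcal G$ with $i>k+1$. The number of pairs outside $\mathcal F\times\mathcal G$ in row $i$ is nondecreasing in $i$. Hence $L'\ge L(p-k-1)/p\ge L/3$ for $p\ge6$. The matrix $\Omega$ is diagonal, with $q_2+L'$ ones and all other entries zero. Thus (C3) holds.

We need the following fact. Let $o_1,\dots,o_D$ be a uniformly distributed orthonormal basis of a subspace $\mathcal V$, let $P_{\mathcal V}$ project onto $\mathcal V$, and let $P$ be a fixed projection. Then a sum of $j$ of the variables $|Po_i|^2$ has
$$\text{mean }\ j\,\mathrm{tr}(PP_{\mathcal V})/D\qquad\text{and variance at most }\ 2j\,\mathrm{rank}(P)/D^2.\tag{A.11}$$
For $j=1$ this follows from the second and fourth moments of the uniform law on the sphere. The $D$ variables are exchangeable with a constant sum, so their covariances are nonpositive, which gives the general case.

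Condition on $\omega_1,\dots,\omega_n$, with $n_1=\sum_i\omega_i\in[n/3,2n/3]$. This event has probability tending to one. Apply the Gram–Schmidt process to the centered data columns of $x$ and of $y$, obtaining $\xi_1,\dots,\xi_p$ and $\zeta_1,\dots,\zeta_q$ in $\mathbb R^n$. Then
$$\hat\delta=\sum_{(i,j)\notin\mathcal F\times\mathcal G}(\xi_i^\top\zeta_j)^2 .$$
For $2\le i\le k+1$, the vector $\xi_i$ sums to zero and vanishes where $\omega=1$. These rows contribute nothing.

Consider the row $i=1$. Put $\kappa_j=(\xi_1^\top\zeta_j)^2$, $\gamma=1-n_1/n$ and $o=(\omega_1,\dots,\omega_n)^\top/\sqrt{n_1}$. Write the first $j$ uncentered columns of $y$ as $ot^\top+Y_0$, with $o^\top Y_0=0$. Let $\beta_j$ be the squared length of the projection of $o$ on their span. Centering turns $o$ into $\sqrt\gamma\,\xi_1$ and leaves $Y_0$ unchanged. With $\lambda=t^\top(Y_0^\top Y_0)^{-1}t$, the Sherman–Morrison formula gives $\beta_j=\lambda/(1+\lambda)$ and
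$$\kappa_1+\dots+\kappa_j=\frac{\gamma\lambda}{1+\gamma\lambda}=\frac{\gamma\beta_j}{1-(1-\gamma)\beta_j}.$$
As a function of $\beta_j$, the last expression has derivative between $\gamma$ and $1/\gamma$. Apply (A.11) to the increments of $\beta_j$, with $D=n_1$ and $P=oo^\top$. We obtain $\mathrm E\kappa_j\le9/n$ and
$$n\sum_{j>q_1}\kappa_j\ge n\gamma(\beta_q-\beta_{q_1})=q_2(n-n_1)/n_1+R_1,\qquad\mathrm ER_1=0,\quad\mathrm ER_1^2\le18q_2 .$$

For the rows $i>k+1$, condition also on the data for $y$ and on the first $k+1$ columns of $x$. Then $\xi_{k+2},\dots,\xi_p$ are part of a uniform orthonormal basis of the orthogonal complement of the constant vector and $\xi_1,\dots,\xi_{k+1}$. The projection of $\zeta_j$ on this space has squared length $1-\kappa_j$. The $L'$ pairs form two rectangles, one with $j\le q_1$ and one with $j>q_1$. By (A.11), their contribution to $n\hat\delta$ is
$$\frac n{n-k-2}\sum_{(i,j)}(1-\kappa_j)+R_2\ \ge\ L'(1+k/n)-O_p(L/n)+R_2,\qquad\mathrm ER_2=0,\quad\mathrm ER_2^2\le CL .$$

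Now remove the conditioning. We have $(n-n_1)/n_1=1+O_p(n^{-1/2})$, $q_2^2\le pq_2\le L$, and $L'k\ge Ld/18$. Since $d\to\infty$ and $\liminf\eta>0$, with probability tending to one
$$\{n\hat\delta-\mathrm{tr}(\Omega)\}/\sqrt L\ \ge\ R+\eta/20.\tag{A.12}$$
Here $R=(R_1+R_2)/\sqrt L$, set to zero if $n_1\notin[n/3,2n/3]$. Both $R$ and $Q_0(\Omega)/\sqrt L$ are centered and bounded in $L_2$. The claim for $\eta\to\infty$ follows at once.

Suppose the Kolmogorov distance tends to zero along a subsequence. Along a further subsequence, $R$ and the left side of (A.12) converge jointly in distribution, the latter to the same limit as $Q_0(\Omega)/\sqrt L$. Both limits have mean zero by uniform integrability. This contradicts (A.12) and proves (i).

For part (ii), take $p=q=\lfloor\sqrt n/\log n\rfloor$ and $\mathcal F=\mathcal G=\{1\}$, so that $\eta\to0$. Put $\pi=1/(n\log n)$. Let $\lambda$ equal $\pi^{-1/\nu}$ with probability $\pi$, and $1$ otherwise. Let $(x,y)$ be $\lambda$ times an independent vector of $2p$ independent uniform signs.

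Since $\lambda=|X_1|=|Y_1|$, both $\mathcal H_0$ and the linearity conditions hold. The moment condition of order $\nu$ follows from $\mathrm E\lambda^\nu\le2$ and Khintchine's inequality. Moreover $\Omega=\tau I_L$, where
$$\tau-1=\mathrm{var}(\lambda^2)/(\mathrm E\lambda^2)^2\sim\pi^{1-4/\nu}.$$
So (C3) holds, and $(\tau-1)\sqrt L\to\infty$ because $\nu<8$.

With probability tending to one, $\lambda=1$ for all $n$ observations. Theorem 1, applied to the vectors of signs, then gives $n\hat\delta=L+O_p(\sqrt L)$. In contrast, $Q(\Omega)=\tau L+O_p(\sqrt L)$. The Kolmogorov distance therefore tends to one. □

**Proof of Theorem 3.** In both cases $N\to\infty$, $d_1/m\to0$ and $m\ge\sqrt n$. Put $\sigma=|\Omega_W|$, and call a pilot sample admissible if $\sigma\ge|W|/(32K)$. We first condition on an arbitrary sequence of admissible pilot samples.

Summing over block $j$, define
$$\theta_j=m^{-1/2}W^{1/2}\sum_i\vartheta_i,\qquad\psi_j=m^{-1/2}W^{1/2}\sum_i\begin{pmatrix}u_i\otimes\rho_i\\ v_i\otimes\rho_i'\end{pmatrix}.$$
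Here $\rho_i$ and $\rho_i'$ are the truncated fitted values of Lemma 2, computed within the block, for $r$ on $(1,a)$ and for $f$ on $(1,b)$. By (A.4), no truncation occurs in any block with probability at least $1-CNe^{-cm}\to1$. On this event,
$$T_s=N^{-1}\sum_{j\ne l}\varepsilon_{js}\varepsilon_{ls}(\theta_j-\psi_j)^\top(\theta_l-\psi_l).$$

The pairs $(\theta_j,\psi_j)$ are iid and centered. The covariance of $\theta_j$ has the same eigenvalues as $\Omega_W$. Two applications of (A.2), followed by (A.1), give
$$\|\theta_1^\top\theta_2\|_4\lesssim\|\vartheta_1^\top W\vartheta_2\|_4\lesssim|W|\lesssim\sigma .$$
A positive semidefinite matrix with two diagonal blocks is dominated by twice its block diagonal part. So Lemma 2(i), which does not restrict $p_2$ or $q$, gives $|\mathrm{cov}(\psi_1)|\lesssim\sigma d_1/m$.

For independent centered vectors, $\mathrm E(z^\top z')^2=\langle\mathrm{cov}(z),\mathrm{cov}(z')\rangle$. Hence $\psi_1^\top\theta_2$ and $\psi_1^\top\psi_2$ have second moments $\lesssim\sigma^2d_1/m$. By orthogonality over unordered pairs,
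$$T_s=N^{-1}\sum_{j\ne l}\varepsilon_{js}\varepsilon_{ls}\theta_j^\top\theta_l+o_p(\sigma),\qquad0\le s\le M.\tag{A.13}$$

Every subsequence has a further subsequence along which $Q_0(\Omega_W)/\sigma$ converges in distribution, and the limit is continuous by (A.3). By Lemma 3 and (A.13), the vector $(T_0,\dots,T_M)/\sigma$ converges along it to independent copies of this limit. It follows that $\mathrm{KD}\{T_0,Q_0(\Omega_W)\}\to0$ and that the rank of $T_0$ is asymptotically uniform. The sequence of pilot samples was arbitrary, so both statements hold uniformly over admissible pilot samples.

In case (ii), $\sigma\ge|W|/K$. Every pilot sample is then admissible, and the proof is complete.

In case (i), $d/n_0\to0$ and $n_0/n\to0$. Apply (A.4) and (A.5) to the pilot sample. With probability tending to one, $\tilde A_1=S_u^{-1}$ and $\tilde B_1=S_w^{-1}$ have operator norms at most $4$. Since $\|\Delta\|_2\lesssim\sqrt{kd/n_0}$ in each configuration,
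$$|\tilde A_1-I|=o_p(\sqrt{p_2}),\qquad|\tilde B_1-I|=o_p(\sqrt q).$$
The analogous statements hold for $\tilde A_2$ and $\tilde B_2$. Use $A\otimes B-I=(A-I)\otimes B+I\otimes(B-I)$ and (A.1), with $W$ held fixed. This gives
$$|\Omega_W-\Omega|=\|\vartheta_1^\top(W-I)\vartheta_2\|_2=o_p(\sqrt L).\tag{A.14}$$
With probability tending to one we thus have $|W|\le16\sqrt L$ and, by (C3), $\sigma\ge\sqrt{L/K}/2$. The pilot sample is then admissible, which proves the claim on the p-value.

Finally, by (A.14), replacing $W$ by $I$ changes the sum in (A.13) by $o_p(\sqrt L)$. For $s=0$, the result differs from $U_n$ by $\sum_{i\ne j}c_{ij}\vartheta_i^\top\vartheta_j$. Here $c_{ij}=(Nm)^{-1}-n^{-1}$ if $i$ and $j$ lie in different blocks, and $c_{ij}=-n^{-1}$ otherwise. Since $Nm/n\to1$ and $N\to\infty$, we have $\sum c_{ij}^2\to0$. Hence $T_0=U_n+o_p(\sqrt L)$, and Lemma 3 with (A.3) gives $\mathrm{KD}\{T_0,Q_0(\Omega)\}\to0$. □
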